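# Stochastic Approximations with Constant Gain and Discontinuous Dynamics: Rates of Convergence in the Degenerate Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual small gain limit of a stochastic approximation is a Gauss–Markov diffusion, which may be confined to a proper subspace. We ask how large the error is in the other directions when the dynamics are discontinuous. We assume bounded steps, uniformly ergodic Markov noise with Lipschitz dependence on the state, stable mean dynamics, and a noise covariance of the form produced by threshold devices. Then every linear combination of the errors is either $O(\varepsilon)$ or of exact order $\varepsilon^{1-2^{-j}}$, where $\varepsilon$ is the gain and the integer $j$ is computed from the data. At the latter scales the errors converge jointly to a cascade of diffusions, of which only the first is Gaussian. For a sign algorithm minimizing a strongly convex function, with one nondegenerate symmetric noise shared by all components, $j$ is determined by a partition refinement procedure applied to the Hessian.

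## I. Introduction

Algorithms whose steps are decided by threshold tests are commonly run with a small constant gain $\varepsilon$. As a prototype, Kushner [1] analyzed a truncated version of the scalar procedure

$$X_{n+1}=X_n-\varepsilon\,\mathrm{sign}[k(X_n)+\xi_n] \tag{1.1}$$

with state-dependent Markov noise. He showed that the error, divided by $\sqrt\varepsilon$, converges to a Gauss–Markov diffusion. We write vector systems of this kind as

$$X_{n+1}=X_n+\varepsilon H(X_n,Z_{n+1}),\qquad P\{Z_{n+1}\in\cdot\mid\text{past}\}=P_{X_n}(Z_n,\cdot),\qquad X_n\in R^r. \tag{1.2}$$

The variable $Z_{n+1}$ records both the noise and the outcomes of the tests. Thus $H$ and $P_x$ can be Lipschitz in $x$, although the step is a discontinuous function of the state and the noise.

With $x$ held fixed, let $\bar h(x)$ and $\Sigma(x)$ be the long run mean and covariance of $H$. Put the root of $\bar h$ at the origin, and set $A=-\bar h_x(0)$ and $\Sigma_0=\Sigma(0)$. The diffusion limit is

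$$dU=-AU\,dt+\Sigma_0^{1/2}dB. \tag{1.3}$$

Its stationary solution lives on $V_1$, the smallest $A$-invariant subspace containing the range of $\Sigma_0$. This can be a proper subspace, for instance when several devices see the same noise. For $w\perp V_1$, (1.3) says only that $w'X_n=o(\sqrt\varepsilon)$. *What is the true order of $w'X_n$, and what is its limit law?*

A threshold device decides differently at $x$ than at the root with a probability of order $|x|$, and the difference is a full step. Hence $\Sigma(\cdot)$ can have a corner at the root. An error of size $\delta$ in one direction then injects noise of variance $\delta$ into others, and produces errors of size $\sqrt{\varepsilon\delta}$ there. This suggests the scales

$$\delta_0=1,\qquad \delta_j=\sqrt{\varepsilon\delta_{j-1}}=\varepsilon^{1-2^{-j}}.$$

Under the mixing, stability and covariance conditions (A1)–(A4) below, we construct subspaces $0=V_0\subset V_1\subset\dots\subset V_J$ and prove the following.

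- If $V_j$ is the first subspace not orthogonal to $w$, then $w'X_n/\delta_j$ has a limit law with a density. This law is not Gaussian if $j\ge2$.
- If $w\perp V_J$, then $w'X_n=O(\varepsilon)$.

We also find the joint limit process on all the scales $\delta_1,\dots,\delta_J$. We do not seek a limit law on the scale $\varepsilon$ of a single step. Our mixing condition is stronger than that of [1], but no truncation is used.

The main example is (1.1) itself, with $X_n$ a vector, the sign taken componentwise, and the same scalar $\xi_n$ in every component. Let $k$ be the gradient of a strongly convex function, and let (B1)–(B3) of Section V hold. A refinement procedure, applied to the Hessian at the minimum, splits the components into smaller and smaller cells. Two components first separated in round $j$ differ by exactly order $\varepsilon^{1-2^{-j}}$. Two that are never separated differ by $O(\varepsilon)$.

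The theory at the scale $\sqrt\varepsilon$ is extensive; see [2], and [3], [4] for discontinuous dynamics. For contractive algorithms with a suitably regular update, Zhang and Xie [5] approximate the normalized stationary law by a Gaussian law with Wasserstein error $O(\sqrt\varepsilon)$. Such a bound leaves only $O(\varepsilon)$ for the degenerate directions. In our class that distance is at least of order $\varepsilon^{1/4}$ whenever $J\ge2$, by Theorem 3. Zhang, Mao and Mukherjee [6] obtain other scalings from flat mean dynamics. They allow a singular covariance, in which case their limit may be singular.

Some ingredients have precedents. The exponent $3/4$ with a mixed normal limit is familiar from the Bahadur–Kiefer theory of sample quantiles [7]. Dyadic exponents occur for multistep estimators with discontinuous scores [8] and for decomposable branching processes [9]. Equitable partitions and walk partitions are classical [10], [11], as is the connection of the former with exact synchrony in networks [12]. I know of no earlier determination of the rates and limits in the degenerate directions of a discontinuous stochastic approximation.

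**Outline of the paper.** Section II gives an averaging theorem whose error is small even relative to a vanishing variance. Section III defines the $V_j$ and proves tightness at every scale. The limit theorem is in Section IV, and Section V treats two sign algorithms.

**A note on notation.** The point $X_0$ lies in a fixed bounded set, and $Z_0$ is arbitrary. Constants $C,c>0$ may change from line to line and do not depend on $\varepsilon$ or $n$. A prime denotes transpose, and $E_n$ is expectation given the history up to $(X_n,Z_n)$.

We write $\omega_n\preceq a_\varepsilon$ if for each $p<\infty$ there is a $C$ such that the $L^p$ norm satisfies $\|\omega_n\|_p\le Ca_\varepsilon$ for all small $\varepsilon$ and all $n\ge C\varepsilon^{-1}|\log\varepsilon|$. A family of integers $n_\varepsilon$ is *admissible* if $\varepsilon n_\varepsilon/|\log\varepsilon|\to\infty$.

**A note on weak convergence.** Two standard facts are used.

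(W1) Square integrable martingales starting at zero are tight in the Skorokhod space if the traces of their predictable quadratic variations are tight and have only continuous limits [14, Theorem VI.4.13]. If the jumps tend to zero uniformly, all limits are continuous.

(W2) A continuous martingale starting at zero, with quadratic variation $\int\Gamma\,dt$, equals $\int\Gamma^{1/2}dB$ for a Brownian motion $B$ on an extended probability space [15, Section II.7].

## II. An Averaging Theorem

Norms of measures are total variation norms. We assume throughout:

**(A1)** $H$ is bounded and is Lipschitz in $x$, uniformly in $z$. There are probability measures $\pi_x$ and a $\rho<1$ such that
$$\|P_x(z,\cdot)-P_y(z,\cdot)\|\le C|x-y|,\qquad \|P_x^n(z,\cdot)-\pi_x\|\le C\rho^n.$$

Call a measurable $F(x,z,z')$ *regular* if it is bounded and uniformly Lipschitz in $x$. Let $[F]$ be the sum of its supremum norm and its Lipschitz constant. Put
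$$f_x(z)=\int P_x(z,dz')F(x,z,z'),\qquad \bar F(x)=\pi_xf_x.$$

We use the perturbation method of [1] in its Poisson equation form [2]. On bounded functions modulo constants, $\mathrm{Id}-P_x$ has the uniformly bounded inverse $\sum_nP_x^n$. By the resolvent identity, this inverse is Lipschitz in $x$. Thus
$$\chi_F-P_x\chi_F=f_x-\bar F(x)$$
has a regular solution $\chi_F(x,z)$ which vanishes at a fixed $z_0$. The equation shows that $\bar F$ is regular too. Define
$$M_F(x,z,z')=F(x,z,z')-\bar F(x)+\chi_F(x,z')-\chi_F(x,z).$$
Then $[\bar F]+[\chi_F]+[M_F]\le C[F]$.

A subscript $n$ on such a function denotes evaluation at $(X_n,Z_n,Z_{n+1})$. We have $E_nM_{F,n}=0$ and
$$F_n=\bar F(X_n)+M_{F,n}+\chi_{F,n}-\chi_{F,n+1}+O(\varepsilon[F]). \tag{2.1}$$

For $F=H(x,z')$, write $\bar h=\bar F$, $M=M_F$ and $\Sigma=\overline{MM'}$. By (2.1) with $x$ fixed, $\Sigma(x)$ is the long run covariance of $H$. It is bounded and Lipschitz. The perturbed iterate $\tilde X_n=X_n+\varepsilon\chi_{H,n}$ satisfies
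$$\tilde X_{n+1}=\tilde X_n+\varepsilon\bar h(X_n)+\varepsilon M_n+O(\varepsilon^2). \tag{2.2}$$

The variances to be averaged are themselves tiny, so we need an error bound which shrinks with them.

**Theorem 1.** *Assume* (A1). *Let $F$ be real valued with $[F]\le1$, and let $s$ be a bounded measurable function with $\overline{|F|}\le s$. Let $c_\nu\in[0,1]$, $N\le\nu<n$, be nonrandom and monotone. Then for $p\ge2$,*
$$\Big\|\sum_\nu c_\nu\big(F_\nu-\bar F(X_\nu)\big)\Big\|_p\le C_p\Big(1+\varepsilon\sum_\nu c_\nu+\Big\|\sum_\nu c_\nu s(X_\nu)\Big\|_p^{1/2}\Big).$$

**Proof.** Let $\mathcal K$ be the class of all regular $G$ with $[G]\le1$ and $\overline{|G|}\le s$. Let $D<\infty$ be the supremum of the left side over $\mathcal K$.

Take $G\in\mathcal K$ and the stationary chain with $x$ fixed. Write $\chi=\chi_G(x,Z_0)$ and $\chi^+=\chi_G(x,Z_1)$. Since $E[G-\bar G+\chi^+\mid Z_0]=\chi$ and $E(\chi^+)^2=E\chi^2$,
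$$\overline{M_G^2}=E(G-\bar G+\chi^+)^2-E\chi^2=E(G-\bar G)(G-\bar G+2\chi^+)\le C\,\overline{|G|}.$$
Hence $M_G^2/C_0\in\mathcal K$, with $C_0$ independent of $G$.

Put $a=1+\varepsilon\sum c_\nu$ and $b=\|\sum c_\nu s(X_\nu)\|_p$. By (2.1), summation by parts and Burkholder's inequality,
$$\Big\|\sum c_\nu(G_\nu-\bar G(X_\nu))\Big\|_p\le Ca+C\Big\|\sum c_\nu M_{G,\nu}^2\Big\|_p^{1/2}\le Ca+C(b+D)^{1/2}.$$
Take the supremum over $G$ and solve for $D$. Q.E.D.

## III. Tightness of the Normalized Errors

**Assumptions.**

**(A2)** $\bar h(x)=-Ax+O(|x|^2)$, and the eigenvalues of $A$ have positive real parts.

**(A3)** There is a function $W$ with a bounded Lipschitz gradient such that $W(0)=0$,
$$W(x)\ge c\min(|x|,|x|^2),\qquad W_x(x)'\bar h(x)\le-c\min(|x|^2,1).$$

**(A4)** There are a finite measure $\mu(d\alpha)$ and bounded measurable vectors $b_i(\alpha),\ell_i(\alpha)\in R^r$, $1\le i\le m$, with $\sum_ib_i(\alpha)=0$ and the following property. For $w\in\ker\Sigma_0$,
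$$w'\Sigma(x)w=w'Q(x)w+O(|w|^2|x|^2),$$
where the symmetric matrix $Q(x)$ is defined by
$$w'Q(x)w=\int\mu(d\alpha)\int_{-\infty}^\infty\Big(\sum_iw'b_i\,I\{\zeta<\ell_i'x\}\Big)^2d\zeta,\qquad w\in R^r. \tag{3.1}$$

Condition (A4) describes threshold devices. For example, let the noise $(\alpha_n,\xi_n)$ be i.i.d., and let the step be
$$h(\alpha,\xi)+\sum_i b_i(\alpha)I\{\xi<\ell_i(\alpha)'x\},$$
with $Eh=0$. Suppose that $\xi$ has a uniformly bounded and Lipschitz conditional density $\gamma(\cdot|\alpha)$. If $w\in\ker\Sigma_0$, then $w'h=0$ a.s., so (A4) holds with $\mu(d\alpha)=\gamma(0|\alpha)P(d\alpha)$. A case with Markov noise is verified in Section V.

If $\Sigma$ is twice differentiable at $0$, its nonnegativity gives (A4) with $\mu=0$. Then none of the scales $\delta_2,\delta_3,\dots$ appears.

For real numbers with $\sum a_i=0$,
$$\int\Big(\sum_ia_iI\{\zeta<y_i\}\Big)^2d\zeta=-\frac12\sum_{i,l}a_ia_l|y_i-y_l|. \tag{3.2}$$
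So $Q$ is nonnegative definite and Lipschitz, and $Q(0)=0$.

**The subspaces.** Let $V_0=\{0\}$, and let $V_1$ be as in Section I. For $j\ge1$, let $V_{j+1}$ be the smallest $A$-invariant subspace containing $V_j$ and the ranges of all the $Q(x)$, $x\in V_j$. Let $J\le r$ be the first index with $V_J=V_{J+1}$. The sequence is constant from then on.

Let $R_j$ be the orthogonal projection onto $V_j^\perp$, and put $s_j(x)=\mathrm{tr}\,R_j\Sigma(x)R_j$. For $j\ge1$ we have $V_j^\perp\subset\ker\Sigma_0$, and $R_jQ(x)=0$ for $x\in V_{j-1}$. Hence
$$s_j(x)\le C\big(|R_{j-1}x|+|x|^2\big),\qquad j\ge1. \tag{3.3}$$

**Theorem 2.** *Under* (A1)–(A4),
$$s_j(X_n)\preceq\delta_j\quad\text{and}\quad R_jX_n\preceq\delta_{j+1}\quad(j\ge0),\qquad\qquad R_JX_n\preceq\varepsilon.$$
*Under* (A1)–(A3) *alone, $X_n\preceq\sqrt\varepsilon$, and $X_n\preceq\varepsilon$ if $\Sigma_0=0$.*

**Proof. Part 1.** We first show that $X_n\preceq\sqrt\varepsilon$, using an exponential Liapunov function as in [13]. Put $\varphi(x)=\min(|x|^2,1)$. Since $W_x(0)=0$, we have $|W_x|^2\le C\varphi$ and $\min(W,1)\le C\varphi$. By (2.2),
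$$\varepsilon^{-1}[W(\tilde X_{n+1})-W(\tilde X_n)]\le-c\varphi(\tilde X_n)+W_x(\tilde X_n)'M_n+C\varepsilon.$$

Let $\Lambda_n=\exp(\lambda W(\tilde X_n)/\varepsilon)$, with $\lambda>0$ small and fixed. Hoeffding's lemma gives
$$E_n\Lambda_{n+1}\le\Lambda_n\big[1-c\min(\varepsilon\log\Lambda_n,1)+C\varepsilon\big].$$
The event $\{\Lambda_n\ge E\Lambda_n/2\}$ carries at least half of $E\Lambda_n$. Therefore $a_n=\log E\Lambda_n\ge0$ satisfies
$$a_{n+1}\le a_n-c\min(\varepsilon a_n,1)+C\varepsilon.$$

Choose $C_1\ge1$ with $a_0\le C_1/\varepsilon$. For small $\varepsilon$ the right side is increasing in $a_n$, so $a_n\le C_1/\varepsilon$ for all $n$. Consequently $a_{n+1}\le(1-c\varepsilon/C_1)a_n+C\varepsilon$, and $a_n\le C$ for $n\ge C\varepsilon^{-1}|\log\varepsilon|$. As $|x|\le C(\sqrt W+W)$, the assertion follows.

**Part 2.** By Part 1, (A2) and (2.2),
$$\tilde X_{n+1}=(\mathrm{Id}-\varepsilon A)\tilde X_n+\varepsilon M_n+\varepsilon e_n,\qquad e_n\preceq\varepsilon. \tag{3.4}$$
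For small $\varepsilon$, $\|(\mathrm{Id}-\varepsilon A)^\nu\|\le C\beta^\nu$, where $\beta=1-c_1\varepsilon$ and $c_1>0$. Since $V_j$ is invariant,
$$R_j(\mathrm{Id}-\varepsilon A)^\nu=R_j(\mathrm{Id}-\varepsilon A)^\nu R_j.$$

Fix $p\ge2$. Take $N$ of order $\varepsilon^{-1}|\log\varepsilon|$, so large that the $L^p$ bounds obtained so far hold from time $N$ on. Put $c_\nu=\beta^{n-1-\nu}$ for $N\le\nu<n$, so that $\varepsilon\sum c_\nu\le C$. Solving (3.4) and applying Burkholder's inequality gives
$$\|R_jX_n\|_p\le C\Big(\beta^{n-N}+\varepsilon+\varepsilon\Big\|\sum c_\nu|R_jM_\nu|^2\Big\|_p^{1/2}\Big).$$
Apply Theorem 1 to a multiple of $|R_jM|^2$, whose average is $s_j$. We obtain
$$\|R_jX_n\|_p\le C\Big(\beta^{n-N}+\varepsilon+\varepsilon\Big(\sum c_\nu\|s_j(X_\nu)\|_p\Big)^{1/2}\Big). \tag{3.5}$$

Thus $s_j(X_n)\preceq\delta_j$ implies $R_jX_n\preceq\sqrt{\varepsilon\delta_j}=\delta_{j+1}$. By (3.3), this in turn implies $s_{j+1}(X_n)\preceq\delta_{j+1}$. The induction starts because $s_0$ is bounded.

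**Part 3.** Since $V_J=V_{J+1}$, (3.3) gives $s_J(x)\le C(|R_Jx|+|x|^2)$. When $\Sigma_0=0$, this holds with $J=0$ without (A4), because $\Sigma$ is Lipschitz.

Put $y_n=\|R_JX_n\|_p$. Use $C\sqrt{\varepsilon t}\le c_1t/2+C'\varepsilon$ in (3.5) to get
$$y_n\le\frac{c_1}2z_n+C\varepsilon,\qquad z_n=C\beta^{n-N}+\varepsilon\sum_{\nu=N}^{n-1}\beta^{n-1-\nu}y_\nu.$$
Then
$$z_{n+1}=\beta z_n+\varepsilon y_n\le(1-c_1\varepsilon/2)z_n+C\varepsilon^2.$$
After a further $C\varepsilon^{-1}|\log\varepsilon|$ steps, both $z_n$ and $y_n$ are $O(\varepsilon)$. Q.E.D.

## IV. The Limit Theorem

Assume (A1)–(A4) and $J\ge1$. For $1\le j\le J$, let $L_j=V_j\cap V_{j-1}^\perp$. Let $\Pi_j$ be the orthogonal projection onto $L_j$, and put $A_j=\Pi_jA|_{L_j}$. The eigenvalues of $A_j$ are among those of $A$, and $\Pi_jA=A_j\Pi_j$ on $V_j$.

Given a subspace $V$ and a value of $\alpha$, split $\{1,\dots,m\}$ into *$V$-blocks*: the indices $i,l$ share a block if $\ell_i-\ell_l\perp V$. Write $b_S=\sum_{i\in S}b_i$.

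Call $y\in V$ *generic* if, for almost every $\alpha$, the values $\ell_i'y$ differ between different $V$-blocks. By Fubini's theorem, a random vector in $V$ which charges no proper subspace is generic a.s. In particular, generic points exist.

Put $\Gamma_1=\Pi_1\Sigma_0\Pi_1$. For $j\ge2$ and $y\in L_{j-1}$, define a nonnegative form on $L_j$ by
$$w'\Gamma_j(y)w=\int\mu(d\alpha)\sum_{S}\int\Big(\sum_{i\in S}w'b_i\,I\{\zeta<\ell_i'y\}\Big)^2d\zeta, \tag{4.1}$$
where $S$ runs over the $V_{j-2}$-blocks.

**Lemma 1.**

(a) *$Q(x)w=0$ for all $x\in V$ if and only if, for almost every $\alpha$, $w'b_S=0$ for every $V$-block $S$.*

(b) *For $j\ge2$, $\Gamma_j$ is finite, Lipschitz and positively homogeneous of degree one. For generic $y\in L_{j-1}$ its kernel is*
$$\mathcal N_j=\{w\in L_j:\ Q(x)w=0\text{ for all }x\in V_{j-1}\}.$$

**Proof.** If the block sums vanish, so does the step function in (3.1) for each $x\in V$. Conversely, at a generic $x\in V$, the jumps of this step function are the numbers $-w'b_S$. This proves (a).

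If $w\in L_j$, then (a) shows that $w'b_S=0$ for the $V_{j-2}$-blocks. So (3.2) applies to each term of (4.1), which gives the first assertion of (b). At a generic $y\in L_{j-1}$, the jumps in (4.1) correspond to the intersections of $V_{j-2}$-blocks with $L_{j-1}$-blocks. These are the $V_{j-1}$-blocks, and (a) identifies the kernel. Q.E.D.

Let $B^j$ be independent two-sided standard Brownian motions in $L_j$. Define successively
$$Y^j(t)=\int_{-\infty}^te^{-(t-\tau)A_j}\,\Gamma_j(Y^{j-1}(\tau))^{1/2}\,dB^j(\tau),$$
with $\Gamma_1$ constant. This process is stationary and continuous, has all moments, and satisfies
$$dY^j=-A_jY^jdt+\Gamma_j(Y^{j-1})^{1/2}dB^j,\qquad 1\le j\le J. \tag{4.2}$$

**Lemma 2.** *For $0\ne w\in L_j$, the variable $w'Y^j(0)$ has a density. It is Gaussian if and only if $j=1$.*

**Proof.** We use induction on $j$. Given the earlier processes, $w'Y^j(0)$ is centered Gaussian with variance
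$$v=\int_0^\infty w_\tau'\,\Gamma_j(Y^{j-1}(-\tau))\,w_\tau\,d\tau,\qquad w_\tau=e^{-\tau A_j'}w.$$

Put $\mathcal N_1=L_1\cap\ker\Sigma_0$. Suppose that $w_\tau\in\mathcal N_j$ for all $\tau\ge0$. Then $(A_j')^\nu w\in\mathcal N_j$ for all $\nu\ge0$. Hence $w'A^\nu u=0$ for every $u$ in the range of a $Q(x)$, $x\in V_{j-1}$ (in the range of $\Sigma_0$, if $j=1$). The vectors $A^\nu u$ and the space $V_{j-1}$ span $V_j$, so $w=0$, a contradiction.

Fix $\tau$ with $w_\tau\notin\mathcal N_j$. For $j\ge2$, the induction hypothesis shows that $Y^{j-1}(-\tau)$ is generic a.s. Thus the continuous integrand is positive at $\tau$, and $v>0$ a.s. This gives the density.

For $j\ge2$ we also have
$$v\le C\int_0^\infty e^{-c\tau}|Y^{j-1}(-\tau)|\,d\tau.$$
The integral is the norm of a conditionally centered Gaussian element of a separable Banach space. It is therefore arbitrarily small with positive probability. So $v$ is not constant, and $E(w'Y^j(0))^4=3Ev^2>3(Ev)^2$. Q.E.D.

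**Theorem 3.** *Assume* (A1)–(A4) *and $J\ge1$. Let $n_\varepsilon$ be admissible, and put*
$$Y^{\varepsilon,j}(t)=\delta_j^{-1}\Pi_jX_{n_\varepsilon+[t/\varepsilon]}.$$
*Then $(Y^{\varepsilon,1},\dots,Y^{\varepsilon,J})$ converges weakly to $(Y^1,\dots,Y^J)$ on every compact time interval. In particular, if $w\perp V_{j-1}$ and $w\not\perp V_j$, then*
$$w'X_{n_\varepsilon}/\varepsilon^{1-2^{-j}}\Rightarrow w'Y^j(0), \tag{4.3}$$
*with convergence of all moments. The limit has a density and is non-Gaussian for $j\ge2$.*

**Proof.** Assertion (4.3) follows from the convergence of $Y^{\varepsilon,j}$, since $w'X_n-w'\Pi_jX_n\preceq\delta_{j+1}$ by Theorem 2.

We prove convergence of the first $q$ components, for all admissible families, by induction on $q$. Fix $T$ and let $i,j\le q$. Sums over $\nu$ run over
$$n_\varepsilon+[-T/\varepsilon]\le\nu<n_\varepsilon+[t/\varepsilon],\qquad |t|\le T.$$

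**Part 1.** Define the martingales $\mathcal M^{\varepsilon,j}(t)=\varepsilon\delta_j^{-1}\sum_\nu\Pi_jM_\nu$. Their jumps are $O(\varepsilon/\delta_j)$, which tends to zero. Since $\Pi_jAx=A_j\Pi_jx+O(|R_jx|)$, equation (3.4) and Theorem 2 give
$$Y^{\varepsilon,j}(t)=Y^{\varepsilon,j}(-T)-\int_{-T}^tA_jY^{\varepsilon,j}d\tau+\mathcal M^{\varepsilon,j}(t)+O(\delta_{j+1}/\delta_j). \tag{4.4}$$
The error bound holds in every $L^p$ for the supremum over $t$. The variables $Y^{\varepsilon,j}(t)$ are bounded in every $L^p$, and hence so are the $\mathcal M^{\varepsilon,j}(t)$.

Take unit vectors $u\in L_i$ and $w\in L_j$, and put
$$\kappa=\frac{\varepsilon^2}{\delta_i\delta_j}=\frac{\varepsilon}{\sqrt{\delta_{i-1}\delta_{j-1}}}\to0,\qquad F(x,z)=\int P_x(z,dz')(u'M)(w'M).$$
The predictable covariation of $u'\mathcal M^{\varepsilon,i}$ and $w'\mathcal M^{\varepsilon,j}$ is $\kappa\sum F_\nu$.

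Here $\bar F=u'\Sigma w$ and $\overline{|F|}\le s:=\sqrt{s_{i-1}s_{j-1}}$. Theorem 2 gives $\|\sum s(X_\nu)\|_2\le C/\kappa$. By Theorem 1, the covariation therefore equals
$$\frac{\varepsilon}{\sqrt{\delta_{i-1}\delta_{j-1}}}\sum_\nu u'\Sigma(X_\nu)w+O(\sqrt\kappa)\quad\text{in }L^2. \tag{4.5}$$

**Part 2.** Let $i<j$. We show that (4.5) tends to zero.

If $i=1$, use $\Sigma_0w=0$ and the Lipschitz property of $\Sigma$ to get
$$u'\Sigma(X_n)w\preceq\sqrt\varepsilon=o\big(\sqrt{\delta_0\delta_{j-1}}\big).$$

If $i\ge2$, polarization in (A4) gives $u'\Sigma(x)w=u'Q(x)w+O(|x|^2)$. Also $Q(x)w=0$ on $V_{j-2}$, so $|Q(x)w|\le C|R_{j-2}x|$. Hence
$$u'\Sigma(X_n)w\preceq\delta_{j-1}=o\big(\sqrt{\delta_{i-1}\delta_{j-1}}\big).$$

**Part 3.** We turn to the diagonal terms. At the first level, $\Pi_1\Sigma(X_n)\Pi_1-\Gamma_1\preceq\sqrt\varepsilon$. For $j\ge2$, $w\in L_j$ and any admissible $n=n_\varepsilon$, we claim that
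$$\delta_{j-1}^{-1}\,w'\Sigma(X_n)w-w'\Gamma_j(\delta_{j-1}^{-1}\Pi_{j-1}X_n)w\to0\quad\text{in }L^1. \tag{4.6}$$
By (A4) we may replace $\Sigma$ by $Q$.

Fix $\alpha$ outside the null set of Lemma 1(a). For each $V_{j-2}$-block $S$, put
$$g_S(\zeta)=\sum_{i\in S}w'b_i\,I\{\zeta<\ell_i'X_n\}.$$
Since $w'b_S=0$, this function is supported by the interval spanned by the $\ell_i'X_n$, $i\in S$. The length of that interval is at most $C|R_{j-2}X_n|\preceq\delta_{j-1}$.

If $i,l$ lie in different blocks, then $\ell_i-\ell_l\not\perp V_{j-2}$. By the induction hypothesis, $(\ell_i-\ell_l)'X_n/\delta_h$ has a limit law with a density, for some $h\le j-2$. Since $\delta_{j-1}=o(\delta_h)$, the intervals are disjoint with probability tending to one.

For $S\ne S'$, the variable $\delta_{j-1}^{-1}\int g_Sg_{S'}d\zeta$ thus vanishes with probability tending to one. It is bounded in $L^2$ uniformly in $\alpha$. So it tends to zero in $L^1$, and the same is true of the integral of these cross terms with respect to $\mu$.

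It remains to consider the terms $\int g_S^2d\zeta$. Within a block,
$$(\ell_i-\ell_l)'X_n=(\ell_i-\ell_l)'\Pi_{j-1}X_n+O(|R_{j-1}X_n|),\qquad R_{j-1}X_n\preceq\delta_j=o(\delta_{j-1}).$$
Now (3.2) and (4.1) give (4.6).

For each fixed $\tau$, the family $n_\varepsilon+[\tau/\varepsilon]$ is admissible, and the $L^1$ norms in (4.6) are uniformly bounded. So (4.6) may be integrated over $\tau$. We conclude that the predictable quadratic variation of $\mathcal M^\varepsilon=(\mathcal M^{\varepsilon,j})_{j\le q}$ at time $t$ is
$$\int_{-T}^t\mathrm{diag}\big(\Gamma_j(Y^{\varepsilon,j-1}(\tau))\big)_{j\le q}\,d\tau+o(1)\quad\text{in }L^1. \tag{4.7}$$

**Part 4.** The integrands in (4.7) are bounded in $L^2$, so the integrals are tight as continuous processes. The trace of the quadratic variation is nondecreasing, so its approximation by (4.7) is uniform in $t$, in probability. By (W1) and (4.4), $(Y^\varepsilon,\mathcal M^\varepsilon)$ is tight and has continuous limits.

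Let $\hat Y$ be a subsequential limit of $Y^\varepsilon$ on all compact intervals. By Theorem 2, $\sup_tE|\hat Y(t)|^2<\infty$. The moment bounds allow the martingale identities to pass to the limit. By (W2), for each $T$ the process $\hat Y$ solves the first $q$ equations of (4.2) on $[-T,T]$, for some Brownian motion.

Extend this Brownian motion independently to the past, and construct the stationary process $Y$ from it. Put $D_j(t)=E|\hat Y^j(t)-Y^j(t)|^2$ and $D_0=0$. Nonnegative matrices satisfy $\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|^2\le\|\Gamma-\tilde\Gamma\|$. Hence
$$D_j(t)\le Ce^{-c(t+T)}+C\int_{-T}^te^{-c(t-\tau)}D_{j-1}(\tau)^{1/2}d\tau.$$
Induction on $j$ gives $D_j(t)\le Ce^{-c(t+T)}$, with new constants independent of $T$. Letting $T\to\infty$, we see that $\hat Y$ and $Y$ have the same finite dimensional distributions. Q.E.D.

## V. Two Sign Algorithms

In this section $X_n^i$ denotes the $i$th coordinate of $X_n$, and $e_i$ is the $i$th coordinate vector.

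**All of $\delta_1,\dots,\delta_r$ can occur in dimension $r$.** Let $\xi_n$ be uniform on $[-1,1]$, let $\alpha_n=\pm1$ with equal probabilities, and let all these variables be independent. Let $\mathrm{sat}$ denote truncation to $[-\frac12,\frac12]$. Consider
$$\begin{aligned}X^1_{n+1}&=X^1_n-\varepsilon\,\mathrm{sign}[X^1_n+\xi_n],\\ X^j_{n+1}&=X^j_n-\varepsilon\big(\mathrm{sign}[X^j_n+\alpha_n\,\mathrm{sat}\,X^{j-1}_n+\xi_n]-\mathrm{sign}\,\xi_n\big),\qquad 2\le j\le r.\end{aligned}$$

With $Z_{n+1}$ the list of signs, (A1) holds. The function $-\bar h_j$ is nondecreasing in $x_j$ and equals $x_j$ for $|x_j|\le\frac12$. So (A2) and (A3) hold with $A=\mathrm{Id}$ and $W=\sqrt{1+|x|^2}-1$.

Also $\Sigma_0=e_1e_1'$. Condition (A4) holds with unit masses at $\alpha=\pm1$ and
$$b_1=-\sum_{j\ge2}e_j,\quad\ell_1=0,\qquad b_j=e_j,\quad\ell_j=e_j+\alpha e_{j-1}\quad(j\ge2).$$
Lemma 1(a) gives $V_j=\mathrm{span}(e_1,\dots,e_j)$. Thus $X_n^j$ has exact order $\varepsilon^{1-2^{-j}}$, and the limit is
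$$dY^1=-Y^1dt+dB^1,\qquad dY^j=-Y^jdt+\sqrt{2|Y^{j-1}|}\,dB^j.$$

**The sign algorithm with shared noise.** Now consider
$$X^i_{n+1}=X^i_n-\varepsilon\,\mathrm{sign}[k_i(X_n)+\xi_n],\qquad 1\le i\le r. \tag{5.1}$$
Here $\xi_n$ is a real function of an auxiliary variable $\hat\xi_n$, whose conditional law given the past is $\hat P_{X_n}(\hat\xi_{n-1},\cdot)$. We assume:

**(B1)** The kernels $\hat P_x$ satisfy the two bounds in (A1). Under $\hat P_x(\hat\xi,\cdot)$, the noise $\xi$ has a density bounded uniformly in $x$ and $\hat\xi$.

**(B2)** For fixed $x$, the stationary density $\gamma(\zeta|x)$ of $\xi$ is even in $\zeta$ and is at least $c$ for $|\zeta|\le c$. Also $\gamma(\zeta|x)=\gamma_0+O(|\zeta|+|x|)$, with $\gamma_0>0$. For the stationary chain at $x=0$,
$$\sigma^2=1+2\sum_{n\ge1}E\,\mathrm{sign}\,\xi_0\,\mathrm{sign}\,\xi_n>0.$$

**(B3)** $k$ is Lipschitz and is the gradient of a strongly convex function $\Phi$ with minimum $\Phi(0)=0$. Also $k(x)=Kx+O(|x|^2)$, with $K$ symmetric and positive definite.

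Let $1_S$ be the indicator vector of $S\subset\{1,\dots,r\}$, and let $\mathbf 1$ be the vector of ones. Define partitions $\mathcal P_j$ as follows. The partition $\mathcal P_0$ has one cell. Indices $i,l$ share a cell of $\mathcal P_{j+1}$ if
$$(K^\nu1_S)_i=(K^\nu1_S)_l\qquad\text{for all }\nu\ge0\text{ and }S\in\mathcal P_j.$$

With only $\nu\le1$ this would be ordinary colour refinement. If $K=c\,\mathrm{Id}-\mathrm{Adj}$ for a graph with adjacency matrix $\mathrm{Adj}$, each round compares the numbers of walks of every length from $i$ and from $l$ into each current cell. A partition is *equitable* if the span of its indicator vectors is $K$-invariant.

**Theorem 4.** *Assume* (B1)–(B3). *Then* (5.1) *satisfies* (A1)–(A4), *with*
$$V_{j+1}=\mathrm{span}\{K^\nu1_S:\ \nu\ge0,\ S\in\mathcal P_j\}. \tag{5.2}$$

(a) *If $i,l$ are first separated by $\mathcal P_j$, then $(X_n^i-X_n^l)/\varepsilon^{1-2^{-j}}$ converges along admissible times to a law with a density, which is non-Gaussian for $j\ge2$.*

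(b) *The indices $i,l$ are never separated exactly when they share a cell of the coarsest equitable partition. In that case $X^i_n-X^l_n\preceq\varepsilon$.*

(c) *We have $J\le[(r+1)/2]$, with equality for some $K$ in each dimension. Every $j\ge1$ occurs in* (a) *with $K=c\,\mathrm{Id}-\mathrm{Adj}$ for some connected simple graph.*

**Proof. Part 1.** Let $Z_{n+1}$ consist of $\hat\xi_n$ and the $r$ signs. By the density bound, the sign vectors at $x$ and at $y$ differ with conditional probability $O(|x-y|)$. So (A1) follows from (B1).

By symmetry,
$$\bar h_i(x)=-2\int_0^{k_i(x)}\gamma(\zeta|x)\,d\zeta.$$
Thus (A2) holds with $A=2\gamma_0K$. Since $\Phi\asymp|x|^2$ and $|k|\asymp|x|$, the function $W=\sqrt{1+\Phi}-1$ has a bounded Lipschitz gradient. Moreover
$$W_x'\bar h\le-\frac c{1+|x|}\sum_i|k_i|\min(|k_i|,1)\le-c\min(|x|^2,1).$$
This gives (A3).

We have $\Sigma_0=\sigma^2\mathbf1\mathbf1'$. For a unit vector $w\perp\mathbf1$, the step in direction $w$ is
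$$\psi=-2\sum_iw_iI\{-\xi<k_i(x)\}.$$
It vanishes unless $|\xi|\le C|x|$. For the stationary chain at $x$, (B1) then gives $E|\psi|\le C|x|$ and $\sup|\hat P_x\psi|\le C|x|$. Hence the autocovariance of $\psi$ at lag $n\ge1$ is $O(|x|^2\rho^n)$. It follows that
$$w'\Sigma(x)w=E\psi^2+O(|x|^2)=4\gamma_0\int\Big(\sum_iw_iI\{\zeta<(Kx)_i\}\Big)^2d\zeta+O(|x|^2).$$
This is (A4), with $\mu$ a single mass $4\gamma_0$, $b_i=e_i-\mathbf1/r$ and $\ell_i=Ke_i$.

**Part 2.** Let $\mathcal C_j=\mathrm{span}\{1_S:S\in\mathcal P_j\}$. Formula (5.2) is clear for $j=0$.

Suppose that it holds for $V_j$. Since $KV_j=V_j$, the $V_j$-blocks are the maximal sets on which all vectors of $V_j$ are constant. These are the cells of $\mathcal P_j$. By Lemma 1(a), the ranges of the $Q(x)$, $x\in V_j$, have the same span as the vectors $1_S-(|S|/r)\mathbf1$, $S\in\mathcal P_j$. As $\mathbf1\in V_j\subset\mathcal C_j$, (5.2) follows for $V_{j+1}$.

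Now $e_i-e_l\perp V_j$ exactly when $i,l$ share a cell of $\mathcal P_j$. So Theorems 2 and 3 give the rates in (a) and (b).

The final partition is equitable, by (5.2). If another partition is equitable, induction shows that its span contains every $V_j$. It therefore refines every $\mathcal P_j$. This completes the proof of (b).

**Part 3.** We have $\mathcal C_{j-1}\subset V_j\subset\mathcal C_j$. Equality in either inclusion forces $V_{j+1}=V_j$. Thus both inclusions are strict for $1\le j<J$, and $2J-1\le\dim\mathcal C_{J-1}\le r$.

For equality, let $q=[(r-1)/2]$ and $u_0=\mathbf1$. For $1\le j\le q$ put $v_j=e_{2j-1}-e_{2j}$. Choose integer vectors $u_j$ so that $u_0,v_1,u_1,\dots,v_j,u_j$ is an orthogonal basis of $\mathrm{span}(\mathbf1,e_1,\dots,e_{2j})$. With $c$ large, let
$$G=\sum_{j=1}^q(u_{j-1}v_j'+v_ju_{j-1}'),\qquad K=c\,\mathrm{Id}-G.$$
Then $Gu_{j-1}$ is a nonzero multiple of $v_j$, $Gv_j=2u_{j-1}$, and $Gu_q=0$. By induction, for $1\le j\le q$,
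$$V_j=\mathcal C_{j-1}+\mathrm{span}(v_j),\qquad \mathcal C_j=\mathrm{span}(\mathbf1,e_1,\dots,e_{2j}).$$
Finally $V_{q+1}=\mathcal C_q$. So $J=q+1$, and the indices $2j-1$ and $2j$ are first separated in round $j$.

Adding a multiple of $\mathbf1\mathbf1'$ to $G$ does not alter the invariant subspaces which contain $\mathbf1$. We may thus suppose that all entries of $G$ are integers at least $2$.

Replace each index by a group of vertices, all groups having the same large even size. Put a connected $G_{ii}$-regular graph on group $i$, and a $G_{il}$-regular bipartite graph between groups $i$ and $l$. On vectors which are constant on the groups, the adjacency matrix acts as $G$. The partitions of this graph are therefore the lifts of the $\mathcal P_j$. Q.E.D.

**Remark.** Take the tree on seven vertices formed by a center with three legs of length two, and let $K=3\,\mathrm{Id}-\mathrm{Adj}$. The degree vector $d$ satisfies $\mathrm{Adj}\,d=2d$. So $V_1=\mathrm{span}(\mathbf1,d)$, while $V_2$ consists of all functions of the degree. Under (B1)–(B3), three scales appear together:

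- $X^{\rm center}-X^{\rm leaf}$ has exact order $\varepsilon^{1/2}$;
- $X^{\rm center}-2X^{\rm middle}+X^{\rm leaf}$ has exact order $\varepsilon^{3/4}$;
- two leaves differ by $O(\varepsilon)$.

The bound in (b) cannot be improved uniformly in the initial point, since $X_n^i-X_n^l$ remains in $X_0^i-X_0^l+2\varepsilon\mathbb Z$.

## References

1. H.J. Kushner, "An averaging method for stochastic approximations with constant parameters: small parameter values", Brown University report, AD-A085831, 1980.
2. A. Benveniste, M. Métivier, P. Priouret, *Adaptive algorithms and stochastic approximations*, Springer, 1990.
3. Z. Wei, J. Li, L. Chen, W.B. Wu, "Central limit theorems for stochastic gradient descent quantile estimators", arXiv:2503.02178.
4. N. Nguyen, G. Yin, "Stochastic approximation with discontinuous dynamics, differential inclusions, and applications", arXiv:2108.12652.
5. Y. Zhang, Q. Xie, "Steady-state convergence of stochastic approximation", arXiv:2609.14922.
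6. J. Zhang, C. Mao, D. Mukherjee, "Scaling limits of constant-stepsize SGD at flat minima", arXiv:2607.16384.
7. J. Kiefer, "On Bahadur's representation of sample quantiles", Ann. Math. Statist., 38, 1967.
8. J. Jurečková, M. Malý, "The asymptotics for studentized k-step M-estimators of location", Sequential Analysis, 14, 1995.
9. J. Foster, P. Ney, "Decomposable critical multi-type branching processes", Sankhyā A, 38, 1976.
10. C. Godsil, G. Royle, *Algebraic graph theory*, Springer, 2001.
11. D.L. Powers, M.M. Sulaiman, "The walk partition and colorations of a graph", Linear Algebra Appl., 48, 1982.
12. I. Stewart, M. Golubitsky, M. Pivato, "Symmetry groupoids and patterns of synchrony in coupled cell networks", SIAM J. Appl. Dyn. Syst., 2, 2003.
13. B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications", Adv. Appl. Probab., 14, 1982.
14. J. Jacod, A.N. Shiryaev, *Limit theorems for stochastic processes*, 2nd ed., Springer, 2003.
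15. N. Ikeda, S. Watanabe, *Stochastic differential equations and diffusion processes*, 2nd ed., North-Holland, 1989.
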